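# From Backstepping to Painlevé: Friction, Jamming, and the Cost of Tight Geometric Safety Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backstepping turns a configuration constraint on a mechanical system into a control barrier function (CBF), with a parameter $\varepsilon$ that sets how conservative the barrier is. We ask what the resulting safety filter does as $\varepsilon\to0$, and find that the answer depends on the weight in its quadratic program. Consider a compact safe configuration set, nominal forces of linear growth, and initial states satisfying the configuration-level barrier inequality strictly. We prove that the peak force on finite horizons stays bounded in all such cases if and only if the constraint normal is an eigenvector of the weight. Otherwise it can have order $1/\varepsilon$. When the class-$\mathcal K$ gain also tends to infinity, trajectories converge along subsequences to motions against a rigid wall with an explicit friction law. For the kinetic energy weight and analytic data, the limit is unique. For other weights it can exhibit Painlevé's paradox, and we determine when. Finally, we consider a constant push against a flat wall in three dimensions. For generic weights, an open set of pushes and every small fixed $\varepsilon$, almost every safe trajectory has force spikes of size at least $c/\varepsilon$ forever.

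## I. Introduction

Backstepping [1], [2] is a standard way of building CBFs from configuration constraints. De Sa, Ong and Ames [3] extended it to underactuated mechanical systems on Riemannian manifolds. Given a constraint $h_0\ge0$ and a safe velocity field $\kappa$, their barrier is
$$h(v_q)=h_0(q)-\tfrac{\varepsilon}{2}\|(v_q-\kappa_q)^{\mathcal A}\|^2. \tag{1}$$
They remark that decreasing $\varepsilon$ improves the approximation of the constraint, but may require more actuation. They also suggest, as one option, measuring the cost of the quadratic program (QP) in the norm dual to the kinetic energy. This paper connects the two remarks by asking: *what does the filter become as the barrier is tightened, and how much force does it use?*

One might expect a frictionless wall and little dependence on the cost. High-gain filters for a fixed safe set approximate projected dynamical systems [4], [5], and second-order CBF filters have been related to d'Alembert's principle [6]. These results do not cover (1), whose dependence on velocity disappears in the limit. Both expectations turn out to be false.

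The closest work on the dynamics of active filters concerns minimum phase conditions. Choi et al. [7] show that the internal state of a filtered system can diverge. For linear plants with affine constraints, instability and oscillation are analyzed in [8], [9]. We also use zero dynamics, in Section V. There, however, the plant is a double integrator, the unstable zeros come from the weight of the QP, and the conclusion is a lower bound on force for almost every trajectory. To our knowledge, neither the limit of (1) nor its relation to frictional contact has been studied.

We make four contributions:

1. We characterize the weights for which tightening the barrier keeps the force bounded (Theorem 1).
2. We identify the subsequential limits at high gain as motions against a wall with friction. For analytic data, these motions are unique until they meet an explicit set (Theorems 2 and 3).
3. We determine when this wall can jam, and when ordinary sliding can run into a jam (Theorem 4).
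4. For a flat wall in three dimensions, we give an open condition under which the actual, locally Lipschitz filter produces large spikes forever (Theorem 5).

Several ideas are borrowed from contact mechanics. Jamming, or impact without collision, is Painlevé's paradox [10], [11]. Parametrizing impacts by impulse is due to Darboux and Keller [12]. Obtaining contact motions by compactness follows [13], and using analyticity for uniqueness follows [14].

Section II sets up the filter. Section III treats the peak force, Section IV the limiting wall, and Section V the persistent spikes. Section VI returns to the satellite of [3].

## II. Preliminaries

### A. The Backstepping Barrier

All data are smooth. The letters $c,C$ denote positive constants that may change from line to line.

A simple mechanical control system $(Q,g,V,\mathcal F)$ obeys $\nabla_{\dot q}\dot q=-\operatorname{grad}V+F^\sharp$, with $F$ in the input codistribution $\mathcal F$. Its actuated distribution is $\mathcal A=\mathcal F^\sharp$, and $v^{\mathcal A}$ is the orthogonal projection of $v$ onto $\mathcal A$.

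Let zero be a regular value of $h_0\in C^\infty(Q)$, let $\mathcal C_0=\{h_0\ge0\}$, and let $\kappa$ be a vector field. We write
$$n=\operatorname{grad}h_0,\qquad k=dh_0(\kappa),\qquad \nu=dh_0(v),\qquad e=(v-\kappa)^{\mathcal A}.$$
We adopt the hypotheses of [3, Theorem 2]:

- $n\in\mathcal A$ near $\mathcal C_0$. Equivalently, the unactuated directions lie in $\ker dh_0$.
- $k+\alpha(h_0)>0$ on $\mathcal C_0$, for a smooth $\alpha\in\mathcal K_\infty^e$.

The first hypothesis gives $\nu=k+\langle n,e\rangle$, and the second gives $k>0$ on $\partial\mathcal C_0$. A state is *safe* if $h\ge0$. Except in Section V, we assume that $\mathcal C_0$ is compact. A *nominal force* is a smooth control force $F_d$ with $\|F_d(v)\|\le C(1+\|v\|)$ over $\mathcal C_0$.

### B. The Weighted Safety Filter

A *weight* is a self-adjoint, positive definite bundle map $P:\mathcal A\to\mathcal A$. The filter chooses the correction $u=(F-F_d)^\sharp$ that minimizes $\langle P^{-1}u,u\rangle$ subject to $\dot h\ge-\alpha(h)$.

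**Example 1.** The dual norm suggested in [3] corresponds to $P=\mathrm{id}$. For a fully actuated system with mass matrix $M$, the Euclidean norm on generalized forces corresponds to $P=M^{-1}$.

Let $X$ be the nominal vector field on $TQ$, and let $Z$ be the vertical lift of $-Pe$. The flow of $Z$ fixes the configuration and the unactuated velocity, and sends $e$ to $\exp(-sP)e$. Define
$$\psi=\varepsilon X\big(\tfrac12\|e\|^2\big)-\nu-\alpha(h).$$
The QP constraint reads $-\varepsilon\langle e,u\rangle\ge\psi$. Hence the filter and the closed loop on $TQ$ are
$$u=-\lambda Pe,\qquad \lambda=\frac{\max\{\psi,0\}}{\varepsilon\langle e,Pe\rangle},\qquad \dot z=X+\lambda Z. \tag{2}$$
Where $e=0$ we have $\psi=-k-\alpha(h_0)<0$, and $\lambda=0$ nearby. Thus (2) is locally Lipschitz, and it preserves $\{h\ge0\}$ by the comparison lemma. The filter is *active* when $\psi>0$.

Two functions govern everything that follows:
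$$N=-X\nu,\qquad \beta=Z\nu=-\langle Pn,e\rangle. \tag{3}$$
The *load* $N$ is the nominal acceleration toward the constraint. The sign of $\beta$ says whether the filter pushes away from the constraint or into it.

**Lemma 1.** *Safe trajectories of (2) exist for all $t\ge0$. Given $T$ and a bound on the initial speed, there is a $C$, independent of $\varepsilon$ and $\alpha$, with $\|v\|\le C$ on $[0,T]$ and $\int_0^T\|u\|\,dt\le C$.*

*Proof.* The configuration stays in $\mathcal C_0$, and
$$\tfrac{d}{dt}\tfrac12\|v-\kappa\|^2=\langle v-\kappa,\,F_d^\sharp-\operatorname{grad}V-\nabla_v\kappa\rangle-\lambda\langle e,Pe\rangle\le C(1+\|v-\kappa\|^2).$$
Grönwall's inequality gives the speed bound and completeness. On the resulting compact set, $|X(\frac12\|e\|^2)|\le C\|e\|$. Therefore $\frac{d}{dt}\|e\|\le C-c\|u\|$ almost everywhere, and integration gives the last bound. ∎

## III. The Cost of a Tight Barrier

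First, we fix $\alpha$ and let $\varepsilon\to0$. Set $\varphi=\nu+\alpha(h_0)$. On compact sets,
$$\psi=-\varphi+O(\varepsilon)\quad\text{in the }C^1\text{ norm}. \tag{4}$$
At a state with $\varphi<0$, the correction has order $1/\varepsilon$ for every weight. We therefore call a state *admissible* if $h_0>0$ and $\varphi>0$. Such a state is safe for all small $\varepsilon$.

**Theorem 1.** *The following are equivalent:*

*(i) $Pn$ is a multiple of $n$ at every point of $\mathcal C_0$.*

*(ii) For every nominal force, admissible initial state and $T>0$, the peak $\max_{[0,T]}\|u\|$ stays bounded as $\varepsilon\to0$.*

*If (i) fails, there are a nominal force, a time $T$ and a nonempty open set of admissible states for which the peak lies between $c/\varepsilon$ and $C/\varepsilon$ for all small $\varepsilon$.*

*Proof.* By Lemma 1, we may work on a fixed compact set. When the filter is active, (4) gives $\varphi\le C\varepsilon$. For small $\varepsilon$, it follows that
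$$-\langle n,e\rangle=k+\alpha(h_0)-\varphi\ge c. \tag{5}$$
In particular $\|e\|\ge c$, so $\lambda$ and $\|u\|$ are both comparable to $\psi/\varepsilon$ while the filter is active. This gives $\|u\|\le C/\varepsilon$ for every weight.

Suppose (i) holds. By (3) and (5), $\beta\ge c$ while the filter is active. Since $Z\varphi=\beta$, (4) shows that whenever $\psi>0$,
$$\dot\psi=X\psi+\lambda Z\psi\le C-c\,\psi/\varepsilon.$$
Initially $\psi<0$. Hence $\psi\le C\varepsilon$ on $[0,T]$, which proves (ii).

Now suppose (i) fails. By continuity, $n$ and $Pn$ are independent at some $q$ with $h_0(q)>0$. Choose $e\in\mathcal A_q$ with
$$\langle n,e\rangle=-k-\alpha(h_0),\qquad \langle Pn,e\rangle>0.$$
At the state $z_1=\kappa_q+e$, we have $\varphi=0$ and $\beta<0$. Taking $F_d=-\mu\,dh_0$ near $\mathcal C_0$, with $\mu$ large, also gives $X\varphi(z_1)<0$.

By (4), there is a closed coordinate ball $B$ of radius $2r$ about $z_1$ on which $h_0>0$, $X\psi\ge c$ and $Z\psi\ge c$ for all small $\varepsilon$. Inside $B$,
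$$\dot\psi\ge c(1+\lambda)\ge c_1|\dot z|,$$
with $c_1$ independent of $\varepsilon$. Since $\psi$ is bounded on $B$, every trajectory reaches $\partial B$ within a time $T$ independent of $\varepsilon$.

Start within distance $r$ of $z_1$, with $0<\varphi<c_1r/4$. These states form a nonempty open set, because $d\varphi(z_1)\ne0$. For small $\varepsilon$, we have $\psi\ge-c_1r/2$ initially, and so $\psi\ge c_1r/2$ on reaching $\partial B$. At that moment $\|u\|\ge c/\varepsilon$. ∎

Thus, with the dual norm, the peak force from admissible states stays bounded however tight the barrier is. Up to a positive scalar function, it is the only weight satisfying (i) for every possible normal in $\mathcal A$.

## IV. The Limiting Wall

Now we remove all conservatism. We keep $\kappa$ fixed, take $\alpha(r)=\gamma r$, and let $\varepsilon\to0$ and $\gamma\to\infty$. The hypothesis $k+\gamma h_0>0$ holds on $\mathcal C_0$ for all large $\gamma$.

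### A. Convergence

Velocities may jump in the limit. To resolve the jumps, we parametrize trajectories by $s=t+\Lambda$, where $\Lambda=\int_0^t\lambda$. In this section, a prime denotes $d/ds$. Let
$$\mathcal W=\{z\in TQ: h_0=0,\ \nu\le0\}.$$

**Definition 1.** A *wall motion* is a locally Lipschitz curve $s\mapsto(t,\Lambda,z)$, starting with $t=\Lambda=0$ and satisfying $h_0(z)\ge0$, such that for almost every $s$,
$$z'=t'X+\Lambda'Z,\qquad t',\Lambda'\ge0,\qquad t'+\Lambda'=1,\qquad \Lambda'=0\ \text{ if } z\notin\mathcal W. \tag{6}$$

**Theorem 2.** *Let $\varepsilon_j\to0$ and $\gamma_j\to\infty$ at any relative rate, and let safe initial states converge to $z_0$. A subsequence of the filtered trajectories converges, locally uniformly in $s\in[0,\infty)$, to a wall motion from $z_0$ with $t(s)\to\infty$. Along this subsequence, the configurations also converge locally uniformly in $t$.*

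*Proof.* Fix $T$ and apply Lemma 1. At an active time in $[0,T]$, we have $\nu+\gamma_jh\le C\varepsilon_j$ and $h\ge0$. Consequently,
$$\nu\le C\varepsilon_j,\qquad h_0\le C(\varepsilon_j+\gamma_j^{-1}). \tag{7}$$
Since $k>0$ on $\partial\mathcal C_0$, this gives $-\langle n,e\rangle=k-\nu\ge c$ for large $j$. Thus $\lambda\le C\|u\|$, and Lemma 1 bounds $\int_0^T\lambda\,dt$ by a constant $C_T$.

Since $t\le s$, the reparametrized curves are uniformly Lipschitz and stay in a compact set on each bounded $s$-interval. By Arzelà–Ascoli, a subsequence converges locally uniformly, and $t_j',\Lambda_j'$ converge weak-$*$. The first three conditions in (6) and the inequality $h_0\ge0$ pass to the limit.

If the limit avoids $\mathcal W$ on a compact interval, then (7) shows that $\Lambda_j$ is constant there for large $j$. This proves the last condition in (6). We also have $t(s)\ge T$ for $s>T+C_T$, so $t(s)\to\infty$. Finally, the configurations are uniformly Lipschitz functions of $t$ on $[0,T]$, so their convergence in $s$ implies convergence in $t$. ∎

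### B. Friction and Impact Laws

Along any wall motion,
$$h_0'=\nu t',\qquad \nu'=\beta\Lambda'-Nt'. \tag{8}$$

**Lemma 2.** *Consider a wall motion with $h_0=0$ at $s_0$, and let $I=(s_0,s_1)$.*

*(a) If $\nu<0$ on $I$, then $t$ is constant and $z'=Z$ on $I$.*

*(b) If $\nu(s_0)=0$ and $N>0$ on $I$, then $h_0=0$ and $\nu\le0$ on $I$.*

*(c) If $\nu=0$ and $\beta>0$ on $I$, then $N\ge0$ and $dz/dt=X+(N/\beta)Z$ on $I$.*

*Proof.* In (a), $h_0$ is nonnegative and nonincreasing, so it vanishes. Then (8) gives $t'=0$.

In (b), on a component of $\{\nu>0\}$ we would have $\Lambda'=0$ and $\nu'=-N<0$. This is impossible, since $\nu=0$ at the left endpoint. Hence $\nu\le0$, and $h_0=0$ by (8).

Part (c) follows by setting $\nu'=0$ in (8). ∎

We call (c) *sliding*. Part (a) describes a velocity jump, in which $e$ follows $\exp(-sP)e$ until $\nu=0$. Every jump ends, because $\nu\to k>0$ along this flow.

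**Theorem 3.** *Suppose the data are real analytic. Two wall motions from the same state agree until they reach*
$$\mathcal I=\{h_0=\nu=0,\ \beta\le0,\ N\le0\}.$$
*Analyticity is needed only at states with $h_0=\nu=N=0$.*

*Proof.* It suffices to prove uniqueness for small $s$ from each $z_0\notin\mathcal I$. If $z_0\notin\mathcal W$, the motion follows $X$. If $h_0=0$ and $\nu<0$, it follows $Z$. Two cases remain, both with $h_0=\nu=0$.

*Case I: $N>0$.* By Lemma 2(b), $h_0=0$ and $\nu\le0$. By (8), $t'=0$ almost everywhere on $\{\nu<0\}$, and $Nt'=\beta\Lambda'$ almost everywhere on $\{\nu=0\}$. Hence $\Lambda'\ge c$, and we may use $\Lambda$ as the parameter.

Since $X\nu\ne0$, there are local coordinates $(\nu,y)$ with $Xy=0$. In these coordinates,
$$\frac{dy}{d\Lambda}=Zy,\qquad \frac{d\nu}{d\Lambda}=\beta-r,\qquad r=N\frac{dt}{d\Lambda}\ge0,\qquad r\nu=0.$$
This is a reflected differential equation, and the usual monotonicity argument applies. For two solutions,
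$$-(\nu_1-\nu_2)(r_1-r_2)=\nu_1r_2+\nu_2r_1\le0.$$
Their squared distance $D$ therefore satisfies $dD/d\Lambda\le CD$, so it vanishes. Then $r$, $t$ and $s$ agree as well.

*Case II: $\beta>0$.* Given a small $s$, let $s^*\le s$ be the last parameter with $z\in\mathcal W$. Then $\Lambda(s)=\Lambda(s^*)$ and $\nu(s^*)\le0$. Integrating (8) up to $s^*$ gives
$$\Lambda(s)\le C\int_0^s|N|\,t'.$$
Let $\bar z$ be the integral curve of $X$ from $z_0$, and put $\bar N=N\circ\bar z$. In a chart, Grönwall's inequality gives $|z(s)-\bar z(t(s))|\le C\Lambda(s)$. Substituting, and absorbing a term $Cs\Lambda(s)$ into the left side, we obtain
$$\Lambda(s)\le C\int_0^{t(s)}|\bar N|,\qquad |N(z(s))-\bar N(t(s))|\le C\Lambda(s). \tag{9}$$
In particular $s=t+\Lambda\le Ct$, so $t>0$ for $s>0$.

If $\bar N\equiv0$, then $\Lambda=0$ and the motion follows $X$. Otherwise, analyticity gives $\bar N=at^j+O(t^{j+1})$ with $a\ne0$. By (9), $N$ has the sign of $a$ for small $s>0$, along every wall motion from $z_0$.

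If $a<0$, then (8) gives $\nu>0$, and the motion follows $X$. If $a>0$, then Lemma 2(b) gives $h_0=0$ and $\nu\le0$. On a component of $\{\nu<0\}$ we would have $\nu'=\beta>0$, which is impossible since $\nu=0$ at the left endpoint. So the motion slides, and it is determined by the smooth equation in Lemma 2(c). ∎

The exception cannot be dropped. Where $h_0=\nu=0$, $N<0$ and $\beta<0$, both the $X$-orbit and the $Z$-orbit begin a wall motion.

**Corollary 1.** *For analytic data and $P=\mathrm{id}$, the wall motion from each state over $\mathcal C_0$ is unique, and the whole sequence in Theorem 2 converges. Impacts and sliding obey, respectively,*
$$e^+=\frac{k}{k+|\nu^-|}\,e^-,\qquad\qquad u=\frac Nk\,(\kappa-v)^{\mathcal A}. \tag{10}$$

*Proof.* Here $\beta=k-\nu>0$ on $\mathcal W$, so $\mathcal I$ is empty. A jump rescales $e$ until $\langle n,e\rangle=-k$, which gives the first formula. Lemma 2(c) gives the second. ∎

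To interpret (10), suppose $\kappa$ is normal to the wall. Sliding then produces a normal reaction of size $R=N/\|n\|$ and a tangential force $-R\,v^{\mathcal A}/\|\kappa\|$. The limit therefore has friction, with coefficient $\|v^{\mathcal A}\|/\|\kappa\|$. Although $\kappa$ disappears from the safe set as $\varepsilon\to0$, it remains in the dynamics.

### C. Jamming

**Definition 2.** A *jam* is a velocity jump, as in Lemma 2(a), that starts from a state with $\nu=0$.

In a jam, the system suffers an impact while moving tangent to the wall. Whether this can occur at $q\in\partial\mathcal C_0$ depends on the integer
$$d(q)=\dim\operatorname{span}\{n,Pn,P^2n\}\in\{1,2,3\}.$$

**Theorem 4.** *Let $q\in\partial\mathcal C_0$.*

*(i) If $d(q)=1$, no wall motion jams at $q$.*

*(ii) If $d(q)\ge2$, the velocities in $T_q\partial\mathcal C_0$ with $\beta<0$ form a nonempty open half-space. Every wall motion from such a state with $N>0$ jams immediately.*

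*(iii) There is a nominal force for which a sliding motion reaches a state over $q$ with $\beta=0<N$ if and only if $d(q)=3$. In that case, the motion can be chosen so that its force grows like $(t_1-t)^{-1/2}$ before the arrival time $t_1$, and then it jams.*

*Proof.* If $Pn=pn$, then $\beta=pk>0$ where $\nu=0$. The flow of $Z$ then increases $\nu$, which proves (i).

If $n$ and $Pn$ are independent, $\beta$ is a nonconstant affine function on $T_q\partial\mathcal C_0$. Where $\beta<0<N$, (8) gives $\nu'<0$, and Lemma 2(a) proves (ii).

For (iii), consider a state $z_1$ over $q$ with $\nu=\beta=0<N$. No such state exists if $d(q)=1$. Near $z_1$, sliding motions follow the smooth vector field
$$Y=\frac{\beta X+NZ}{\beta+N},$$
which is tangent to $\{h_0=\nu=0\}$. At $z_1$,
$$\langle n,e\rangle=-k,\qquad \langle Pn,e\rangle=0,\qquad Y\beta=Z\beta=\langle P^2n,e\rangle. \tag{11}$$

If $d(q)=2$, then $P^2n=(p_1+p_2)Pn-p_1p_2n$ for two eigenvalues $p_1,p_2>0$. Hence $Y\beta=p_1p_2k>0$, and $z_1$ cannot be reached from $\beta>0$.

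If $d(q)=3$, we can choose $e$ satisfying (11) with $Y\beta<0$. We make $N>0$ by taking $F_d=-\mu\,dh_0$ with $\mu$ large. The $Y$-orbit arriving at $z_1$ at parameter $s_1$ is then a sliding motion, along which $\beta$ is comparable to $s_1-s$. Since $t'=\beta/(\beta+N)$, the remaining time $t_1-t$ is comparable to $(s_1-s)^2$. Thus $N/\beta$ is comparable to $(t_1-t)^{-1/2}$.

Along the $Z$-orbit of $z_1$, we initially have $\nu=\nu'=0$ and $\nu''<0$, so this orbit is a jam. It is the only continuation, by Case I in the proof of Theorem 3. ∎

Part (iii) requires at least three actuators. A similar route from sliding into the paradox is known for spatial Coulomb friction [11].

## V. Persistent Force Spikes

The preceding results concern finite horizons. We now show that when $d=3$, large forces can recur forever at a fixed $\varepsilon$, whatever the choice of $\alpha$.

Consider a fully actuated system on $Q=\mathbb R^3$ with a constant metric, $V=0$ and $h_0=\langle n,q\rangle$. Let $\kappa$, $P$ and the nominal acceleration $f=F_d^\sharp$ be constant, with $k>0$ and $N=-\langle n,f\rangle>0$. The filter (2) becomes
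$$\dot e=f-\lambda Pe,\qquad \psi=\varepsilon\langle e,f\rangle-\nu-\alpha(h). \tag{12}$$
Let $\chi$ be the ratio of the largest to the smallest eigenvalue of $P$. Extending the metric bilinearly to $\mathbb C^3$, define
$$G(\sigma)=\langle n,(\sigma+P)^{-1}f\rangle.$$

**Theorem 5.** *Suppose $G$ has a nonreal zero with positive real part. There are $\eta,\varepsilon_0>0$ such that for every $\varepsilon\in(0,\varepsilon_0)$, every smooth $\alpha\in\mathcal K_\infty^e$ and almost every safe initial state,*
$$\limsup_{t\to\infty}\|u(t)\|\ge\frac{\eta}{\varepsilon},\qquad\qquad \limsup_{T\to\infty}\frac1T\int_0^T\|u\|\,dt\le\chi\|f\|. \tag{13}$$
*For every weight with $d=3$, the hypothesis holds for a nonempty open set of $f$.*

*In contrast, if $P=\mathrm{id}$, then $u(t)\to-f$ for every $f$ with $N>0$, every $\varepsilon$ and $\alpha$, and every safe initial state.*

For small $\varepsilon$, (13) forces $\|u\|$ to pass infinitely often from below $2\chi\|f\|$ to above $\eta/(2\varepsilon)$. We begin with a lemma that holds for all weights.

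**Lemma 3.** *Every safe trajectory of (12) exists for all $t\ge0$ and satisfies the second bound in (13). Moreover, $\Lambda\to\infty$ and $h\to0$. For all large $t$, the filter is active and*
$$\nu+\alpha(h)=\varepsilon\langle e,f+u\rangle. \tag{14}$$

*Proof.* Almost everywhere, $\frac d{dt}\|e\|\le\|f\|-\|u\|/\chi$. This gives completeness and the bound on the mean. Variation of constants gives
$$e(t)=\exp(-\Lambda(t)P)e(0)+\int_0^t\exp\big(-(\Lambda(t)-\Lambda(r))P\big)f\,dr. \tag{15}$$
If $\Lambda$ were bounded, then $e=tf+o(t)$. This would give $\nu=-Nt+o(t)$, contradicting $h_0\ge0$. So $\Lambda\to\infty$, and $\psi>0$ at some time.

At a zero of $\psi$, we have $\lambda=0$ and $\dot h=-\alpha(h)$. There,
$$\dot\psi=\varepsilon\|f\|^2+N+\alpha'(h)\alpha(h)>0.$$
Thus $\psi$ stays positive once it is positive. From then on $\dot h=-\alpha(h)$, which is (14) and implies $h\to0$. ∎

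*Proof of Theorem 5.* Let $\zeta=\zeta_1+i\zeta_2$ be the zero, with $\zeta_1,\zeta_2>0$. We show that a trajectory without large spikes must converge to a steady sliding state, and that this state is unstable. All constants below are independent of $\eta$, $\varepsilon$, $\alpha$ and the trajectory.

*Step 1: Coordinates.* In an orthonormal eigenbasis of $P$,
$$G(\sigma)=\sum_{i=1}^3\frac{n_if_i}{\sigma+p_i}=-N\,\frac{(\sigma-\zeta)(\sigma-\bar\zeta)}{\det(\sigma+P)}. \tag{16}$$
No factor cancels on the right, so the $p_i$ are distinct and every $n_i$ is nonzero. Also $G(0)<0$. Define
$$\lambda_*=-G(0)/k>0,\qquad e_*=P^{-1}f/\lambda_*.$$
At $e=e_*$, we have $\nu=0$ and $\beta=\beta_*:=N/\lambda_*>0$. Put $y=e-e_*$, so that $\nu=\langle n,y\rangle$, and let
$$\xi=\langle n,(\zeta+P)^{-1}y\rangle\in\mathbb C.$$

The map $y\mapsto(\nu,\xi)$ is a real-linear isomorphism. Indeed, if $\nu=\xi=0$, the numerator of $\langle n,(\sigma+P)^{-1}y\rangle$ has degree at most one and vanishes at $\zeta$ and $\bar\zeta$. All residues $n_iy_i$ then vanish, so $y=0$. We may therefore write
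$$\beta=\beta_*+b_0\nu+\operatorname{Re}(b\xi),$$
where $b\ne0$ because $Pn$ is not a multiple of $n$.

By Lemma 3, $\Lambda$ can eventually be used as time. Then $dy/d\Lambda=(\lambda^{-1}-\lambda_*^{-1})f-Py$. Using $G(\zeta)=0$, we obtain
$$\frac{d\xi}{d\Lambda}=\zeta\xi-\nu,\qquad\qquad \frac{d\nu}{d\Lambda}=\beta-\frac N\lambda\le\beta. \tag{17}$$

*Step 2: A trajectory without spikes stays near $e_*$.* Let $\eta$ be small and $\varepsilon\|f\|\le\eta$. Suppose that $\limsup\|u\|<\eta/\varepsilon$. By (14), eventually $|\nu|\le2\eta\|e\|+\eta$. Since $\|e\|\le C(1+|\nu|+|\xi|)$, it follows that from some time on,
$$|\nu|\le C_1\eta(1+|\xi|). \tag{18}$$

We claim that $|\xi|\le2C_1\eta/\zeta_1$ from that time on. For small $\eta$, (17) gives $d|\xi|/d\Lambda\ge\frac12\zeta_1|\xi|-C_1\eta$. So if the claim fails, then $|\xi|\to\infty$. In that case, eventually
$$|\nu|\le2C_1\eta|\xi|,\qquad \xi^{-1}\,d\xi/d\Lambda=\zeta+O(\eta).$$
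For small $\eta$, the argument of $\xi$ then increases at a rate in $[\zeta_2/2,2\zeta_2]$, and $\log|\xi|$ increases at a rate in $[0,2\zeta_1]$.

Choose a late time $\Lambda_0$ at which $b\xi$ is real and negative, and set $L=\pi/(6\zeta_2)$. On $[\Lambda_0,\Lambda_0+L]$ we have $\operatorname{Re}(b\xi)\le-\frac12|b||\xi|$. For small $\eta$ and large $\Lambda_0$, this gives $\beta\le-\frac14|b||\xi(\Lambda_0)|$ there.

By (17), $\nu$ drops by at least $\frac14L|b||\xi(\Lambda_0)|$ over this interval. However, $|\nu|\le2C_1\eta\exp(2\zeta_1L)|\xi(\Lambda_0)|$ throughout it. For small $\eta$ this is a contradiction, which proves the claim. Together with (18), the claim gives $\|y\|\le C\eta$ eventually.

*Step 3: Such a trajectory converges to $e_*$.* Since $\xi$ is bounded and $\zeta_1>0$, (17) gives
$$\xi(\Lambda)=\int_0^\infty\exp(-\zeta r)\,\nu(\Lambda+r)\,dr.$$
Hence
$$\limsup\|y\|\le C\limsup|\nu|. \tag{19}$$
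In physical time, substituting (2) into $\dot\nu=\lambda\beta-N$ gives
$$\dot\nu=E(e)-\frac{\beta}{\varepsilon\langle e,Pe\rangle}\big(\nu+\alpha(h)\big),\qquad E(e)=\frac{\beta\langle e,f\rangle}{\langle e,Pe\rangle}-N.$$
Here $E(e_*)=\beta_*\lambda_*-N=0$. Now fix $\eta$ small enough that, in the neighborhood of $e_*$ from Step 2, $\beta/\langle e,Pe\rangle\ge c$ and $|E|\le C\|y\|$. Since $\alpha(h)\to0$, we conclude that
$$\limsup|\nu|\le C\varepsilon\limsup\|y\|.$$
For small $\varepsilon$, this and (19) force $y\to0$.

*Step 4: Convergence to $e_*$ has measure zero.* The closed loop is autonomous in $(h,e)$. At the equilibrium $(0,e_*)$ we have $\psi=\varepsilon\langle e_*,f\rangle>0$. So the vector field is smooth nearby, and $\{h=0\}$ is locally invariant.

Let $A$ be the Jacobian at $e_*$ of the dynamics on $\{h=0\}$. Linearizing (12) and (14) gives, for all $w\in\mathbb C^3$,
$$Aw+\lambda_*Pw\in\mathbb Cf,\qquad \langle n,w\rangle=\varepsilon\langle e_*,Aw\rangle. \tag{20}$$
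By Rouché's theorem, for small $\varepsilon$ the equation
$$G(\sigma)=\varepsilon\lambda_*\sigma\langle e_*,(\sigma+P)^{-1}f\rangle$$
has a root $\sigma$ near $\zeta$, with $\operatorname{Re}\sigma>0$. Take $w=(\sigma+P)^{-1}f$. By (20), the vector $Aw-\lambda_*\sigma w$ is a multiple of $f$ and pairs to zero with $e_*$. Since $\langle e_*,f\rangle>0$, it vanishes. Thus $\lambda_*\sigma$ is an eigenvalue with positive real part.

We now use the center-stable manifold theorem [15, Theorem III.7]: if an equilibrium of a smooth vector field has such an eigenvalue, all forward orbits that remain sufficiently near it lie in a $C^1$ submanifold of positive codimension. The flow maps of (2) are locally bi-Lipschitz, so the preimages of this submanifold at integer times have measure zero. These preimages contain every initial state for which $(h,e)\to(0,e_*)$. With Steps 2 and 3 and Lemma 3, this proves (13).

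*Step 5: The remaining statements.* If $d=3$, the $p_i$ are distinct and every $n_i$ is nonzero. The map from $f$ to the numerator $G(\sigma)\det(\sigma+P)$ is then an isomorphism onto the real polynomials of degree at most two. The quadratics with negative leading coefficient and nonreal roots in the open right half-plane form a nonempty open set.

Finally, let $P=\mathrm{id}$. By (15), $e$ differs by $o(1)$ from a nonnegative multiple of $f$. So (14) becomes
$$\tfrac\varepsilon2\tfrac d{dt}\|e\|^2=k-N\|e\|/\|f\|+o(1).$$
It follows that $e\to kf/N$ and $\nu\to0$. By (2), $\lambda\to N/k$, and hence $u\to-f$. ∎

**Example 2.** Take a three-axis gantry with mass matrix $\operatorname{diag}(6,3,2)$, constraint $q_1+q_2+q_3\ge0$, and nominal force $(-15,30,-17)$. With the Euclidean cost on motor forces,
$$G(\sigma)=\frac{-15}{6\sigma+1}+\frac{30}{3\sigma+1}-\frac{17}{2\sigma+1}=\frac{-2(18\sigma^2-6\sigma+1)}{(6\sigma+1)(3\sigma+1)(2\sigma+1)}.$$
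Here $N=1$ and the zeros are $(1\pm i)/6$. For small $\varepsilon$, almost every safe trajectory therefore has spikes forever. With the same barrier and the dual norm cost, the correction converges to a constant.

## VI. Application to the Satellite

The satellite of [3] is a rigid body with inertia $\operatorname{diag}(J_1,J_2,J_3)$, body angular velocity $\Omega$, and torques about its first two axes. Let $\Gamma$ be the spatial vertical expressed in the body frame. The constraint is $h_0=\Gamma_3-\cos\theta_s$. We take $0<\theta_s<\pi/2$, zero nominal torque, $\kappa=\delta\operatorname{grad}h_0$ with $\delta>0$, and the Euclidean cost on torques. Thus $P=\operatorname{diag}(J_1^{-1},J_2^{-1})$.

First suppose $J_1=J_2$, as in [3]. Then $P$ is scalar and gives the same filter as $P=\mathrm{id}$, so Theorem 1(ii) and Corollary 1 apply. Let $\omega$ be the rate at which the symmetry axis precesses along the edge of the safe cone. The equations of the symmetric top give
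$$N=\frac{\sin^2\theta_s}{J_1}\,\omega\,(J_1\omega\cos\theta_s-J_3\Omega_3),\qquad k=\frac{\delta\sin^2\theta_s}{J_1}.$$
A frictionless wall would keep $\omega$ constant. Instead, while $N>0$, (10) gives
$$\dot\omega=-\delta^{-1}\omega^2(J_1\omega\cos\theta_s-J_3\Omega_3).$$
Without spin, the precession therefore decays like $t^{-1/2}$, even in the limit of an infinitely tight barrier.

Now suppose $J_1\ne J_2$. The hypotheses of Section II still hold, so (1) remains a valid CBF. On the boundary, the velocity $\Omega=r(\Gamma_1,\Gamma_2,0)$ is tangent to the wall, and
$$N=r^2\sin^2\theta_s\cos\theta_s,\qquad \beta=\delta\Big(\frac{\Gamma_1^2}{J_2^2}+\frac{\Gamma_2^2}{J_1^2}\Big)-r\,\Gamma_1\Gamma_2\Big(\frac1{J_2}-\frac1{J_1}\Big).$$
If $\Gamma_1\Gamma_2\ne0$, then $\beta<0<N$ for all sufficiently large $r$ of one sign. By Theorem 4(ii), the limiting motion from such a state jams, however small the asymmetry is. Replacing the Euclidean cost by the dual norm removes every jam.

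## VII. Conclusion

We determined how the geometric backstepping filter behaves as its barrier is tightened. Its high-gain limits are motions against a wall whose friction is set by the safe velocity field and the weight of the QP. The weight has no effect on the safety guarantee, but it decides whether the peak force from admissible states stays bounded and whether the wall can jam. In the flat three-dimensional setting, it can also cause force spikes that never end. The kinetic energy dual norm avoids all three problems.

Two questions remain open: which continuation the filter selects on the set $\mathcal I$, and whether Theorem 5 extends to curved walls and state-dependent nominal forces.

## References

[1] A. J. Taylor, P. Ong, T. G. Molnar, and A. D. Ames, "Safe backstepping with control barrier functions," *IEEE Conf. on Decision and Control*, 2022. arXiv:2204.00653.

[2] M. H. Cohen, T. G. Molnar, and A. D. Ames, "Safety-critical control for autonomous systems: Control barrier functions via reduced-order models," *Annual Reviews in Control*, vol. 57, 2024.

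[3] M. de Sa, P. Ong, and A. D. Ames, "From bundles to backstepping: Geometric control barrier functions for safety-critical control on manifolds," arXiv:2510.20202, 2025.

[4] G. Delimpaltadakis and W. P. M. H. Heemels, "On the relationship between control barrier functions and projected dynamical systems," arXiv:2309.04378, 2023.

[5] G. Delimpaltadakis, J. Cortés, and W. P. M. H. Heemels, "Continuous approximations of projected dynamical systems via control barrier functions," arXiv:2403.00447, 2024.

[6] X. Gao and S. Martínez, "Accelerated safe gradient flow," arXiv:2610.02433, 2026.

[7] J. J. Choi, C. J. Tomlin, S. Sastry, and K. Sreenath, "When are safety filters safe? On minimum phase conditions of control barrier functions," arXiv:2508.07684, 2025.

[8] P. Mestres, S. S. Mousavi, and A. D. Ames, "Dynamical properties of safety filters for linear systems and affine control barrier functions," arXiv:2603.17401, 2026.

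[9] A. K. Kiss, P. Mestres, A. Bartfai, S. S. Mousavi, and A. D. Ames, "Regions of attraction of CBF-based safety filters for stable planar linear systems," arXiv:2610.21221, 2026.

[10] F. Génot and B. Brogliato, "New results on Painlevé paradoxes," *European Journal of Mechanics A/Solids*, vol. 18, 1999.

[11] A. R. Champneys and P. L. Várkonyi, "The Painlevé paradox in contact mechanics," *IMA Journal of Applied Mathematics*, vol. 81, 2016.

[12] J. B. Keller, "Impact with friction," *Journal of Applied Mechanics*, vol. 53, 1986.

[13] D. E. Stewart, "Convergence of a time-stepping scheme for rigid-body dynamics and resolution of Painlevé's problem," *Archive for Rational Mechanics and Analysis*, vol. 145, 1998.

[14] P. Ballard, "The dynamics of discrete mechanical systems with perfect unilateral constraints," *Archive for Rational Mechanics and Analysis*, vol. 154, 2000.

[15] M. Shub, *Global Stability of Dynamical Systems*. Springer, 1987.
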